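# The Exact Radius of the Typical Set in Reinforcement Learning and its Relation to Return Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata, Ikeda, and Sakai showed that the typical set of empirical sequences has probability nearly one when the policy is frozen, the Markov decision process is ergodic, and the radius $\lambda_n$ of the set exceeds a multiple of $(\log n)/n$. We remove the first two assumptions and replace the third by an exact condition. To every finite Markov decision process we attach two integers $\rho$ and $m$, which depend only on which transitions are possible. When $\rho\ge1$, the probability of the typical set tends to one uniformly over all learning agents if and only if
$$n\lambda_n-\rho\log\log n-\tfrac m2\log\log\log n\to\infty .$$
When $\rho=0$, the condition $n\lambda_n\to\infty$ suffices. For a communicating process with $I$ states and $J$ actions, $\rho=I(J-1)$. We also find the exact radius for agents that maximize the return at a prescribed speed.

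**Keywords:** reinforcement learning, Markov decision process, asymptotic equipartition property, typical set, end component, return maximization

## 1 Introduction

The asymptotic equipartition property (AEP) goes back to (Shannon, 1948). In the type method (Csiszár, 1998), a sequence of length $n$ is typical if its empirical distribution lies within divergence $\lambda_n$ of the source. We call $\lambda_n$ the radius. Iwata, Ikeda, and Sakai (2006) established an AEP for the empirical sequences of a Markov decision process (MDP) in reinforcement learning (RL). For an ergodic MDP with $I$ states, $J$ actions, $K$ rewards, and a fixed policy, their Theorem 3.1 gives the typical set probability nearly one under the condition
$$n\lambda_n>(IJ+I^2JK)\log(n+1)+\log I-\log\nu,\tag{1}$$
where $\nu$ is the least positive transition probability. A learning agent, however, changes its policy in response to what it sees, and may abandon parts of the environment. How large must the radius be for such an agent?

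For a fixed ergodic chain, the classical chi-square limit shows that $n\lambda_n\to\infty$ is enough (Anderson & Goodman, 1957). For independent samples there are finite-sample bounds of this quality (Mardia, Jiao, Tánczos, Nowak, & Weissman, 2020; Agrawal, 2020). Iwata (2010) studied return maximization in general decision processes through the information spectrum.

For adaptive agents, the usual divergence bounds in RL charge a multiple of $\log n$ to each state-action pair (Jonsson et al., 2020; Al Marjani, Garivier, & Proutiere, 2021). For bandits with one-parameter arms, Magureanu, Combes, and Proutiere (2014) and Kaufmann and Koolen (2021) reduced the charge to a multiple of $\log\log n$ per arm. These are the closest results known to us. They have explicit constants, and several are uniform in time. They do not use the constraints that the transitions place on the visit counts, and they do not identify the smallest radius.

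We determine the smallest $n\lambda_n$ at a fixed horizon, up to a bounded term, for every finite MDP. The coefficient of $\log\log n$ is the length of a longest chain of unions of end components, subject to two conditions. It can equal one while the number of random pairs is arbitrarily large, and it depends on the order in which the environment can be traversed. The result covers the divergence of the policy as well as that of the transitions.

The upper bound uses the method of mixtures (Robbins, 1970) over geometric scales, as in (Kaufmann & Koolen, 2021). End components are taken from (de Alfaro, 1997). Describing orders of magnitude by chains of supports is familiar from tropical geometry (Ardila, Klivans, & Williams, 2006). The lower bound builds on sampling to a foregone conclusion (Anscombe, 1954) and on the limit theorem of Darling and Erdős (1956).

Section 2 fixes the notation and defines the chains. Section 3 states the main theorems, Section 4 relates them to return maximization, and Section 5 concludes. Auxiliary theorems are collected in Appendix A and all proofs in Appendix B.

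## 2 Preliminaries

Let $\mathcal S$ be a set of $I$ states. Each state $s$ has a nonempty finite set of actions, and rewards take $K$ values. Let $\mathcal E$ be the set of state-action pairs and $E=|\mathcal E|$. With $J$ actions in every state, $E=IJ$. The initial distribution satisfies $q_s>0$ for all $s$.

Using a pair $e$ produces an *outcome* $y$, consisting of the next state and the reward, with probability $p_{ey}$ whatever the past. These probabilities form the matrix $\mathbf\Gamma^{\mathrm T}$. Put
$$\mathcal Y_e=\{y:p_{ey}>0\},\qquad d_e=|\mathcal Y_e|-1,\qquad \nu=\min_{e,\ y\in\mathcal Y_e}p_{ey}.$$

An *agent* is any rule that maps the history up to the state $s(t)$ to a distribution $\pi_t$, from which the action $a(t)$ is drawn. The rule may depend on the MDP. Sequences of probability zero are ignored.

We write $\mathrm{LL}\,n=\log\log n$ and $\mathrm{LLL}\,n=\log\log\log n$. The letters $C$ and $c$ denote positive constants that depend only on the MDP and may change from line to line.

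### 2.1 Type of Empirical Sequence

Consider the first $n$ steps, including the outcome of the last one. We do not use the cyclic convention of (Iwata et al., 2006). Let $n_e$ be the number of uses of $e$, and $n_{ey}$ the number of these with outcome $y$. The counts determine the types $\boldsymbol F_{\mathcal S}$ and $\boldsymbol F_{\mathcal{SA}}$ of states and pairs, and the conditional types $\mathbf\Phi^\pi$ and $\mathbf\Phi^{\mathrm T}$ of actions and outcomes.

For $e=(s,a)$, put
$$\bar n_e=\sum_{t\le n:\ s(t)=s}\pi_t(a).$$
Let $\bar{\mathbf\Gamma}^\pi$ be the matrix whose row $s$ is the average of $\pi_t$ over the visits to $s$. For a fixed policy it equals the policy matrix on all visited states. For $\sigma\in\{0,1\}$, define
$$L_n=n\left\{\sigma\,\mathrm D(\mathbf\Phi^\pi\|\bar{\mathbf\Gamma}^\pi|\boldsymbol F_{\mathcal S})+\mathrm D(\mathbf\Phi^{\mathrm T}\|\mathbf\Gamma^{\mathrm T}|\boldsymbol F_{\mathcal{SA}})\right\}.$$
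With $h(k,\mu)=k\log(k/\mu)-k+\mu\ge0$ and $h(0,\mu)=\mu$, this is
$$L_n=\sigma\sum_e h(n_e,\bar n_e)+\sum_e\sum_{y\in\mathcal Y_e}h(n_{ey},p_{ey}n_e).\tag{2}$$
For $\sigma=1$ this is the quantity used in the AEP. For $\sigma=0$ it is the log-likelihood ratio used in confidence regions for $\mathbf\Gamma^{\mathrm T}$. We fix $\sigma$ and treat both cases together.

### 2.2 Balanced Sets and Admissible Chains

For $\mathcal F\subseteq\mathcal E$, let $S(\mathcal F)$ be the set of states at which $\mathcal F$ has a pair. The graph $G(\mathcal F)$ has an arc $s\to s'$ if some pair of $\mathcal F$ at $s$ can lead to $s'$. The MDP is *communicating* if $G(\mathcal E)$ is strongly connected.

We call $\mathcal F$ *balanced* if every arc of $G(\mathcal F)$ lies on a directed cycle of $G(\mathcal F)$. A balanced set splits into *components* with disjoint state sets, each strongly connected and closed under its own pairs. These are end components in the usual terminology.

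Unions of balanced sets are balanced, so there is a largest balanced set $\mathcal E^\circ$. Pairs outside it are *transient*. A *recurrent class* is the set of pairs that a deterministic stationary policy uses on one of its closed irreducible sets of states. It is balanced and has no nonempty proper balanced subset.

The number of degrees of freedom of $\mathcal F$ is
$$\delta(\mathcal F)=\sum_{e\in\mathcal F}d_e+\sigma\left(|\mathcal F|-|S(\mathcal F)|\right).$$
It is nondecreasing in $\mathcal F$. Put $\Delta=\delta(\mathcal E)$.

**Definition 2.1 (Admissible chain)** *A chain $\mathcal F_0\subset\dots\subset\mathcal F_l$ of balanced sets is admissible if*

1. *$\mathcal F_0$ is a recurrent class and $\delta(\mathcal F_0)<\dots<\delta(\mathcal F_l)$;*
2. *some walk in $G(\mathcal E)$ visits all of $S(\mathcal F_l)$ and ends in $S(\mathcal F_0)$.*

*Let $(\rho,m)$ be the lexicographically largest value of $(l,\ \delta(\mathcal F_l)-\delta(\mathcal F_0))$ over admissible chains, and put*
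$$b(n)=\rho\,\mathrm{LL}\,n+\frac m2\,\mathrm{LLL}\,n.\tag{3}$$
*For a recurrent class $\mathcal R$, define $\rho_{\mathcal R}$, $m_{\mathcal R}$, and $b_{\mathcal R}$ in the same way from the chains with $\mathcal F_0=\mathcal R$.*

**Example 2.1 (Many random pairs with $\rho=1$)** *Let $\sigma=0$ and let the reward be constant. At a hub the agent can stay, or move to any of $l$ states arranged in a ring. Each ring state has one action, which leads to the hub or to the next ring state with equal probability. A balanced set containing one of the $l$ random pairs contains them all. Hence $(\rho,m)=(1,l)$.*

**Example 2.2 (The order matters)** *Let $\sigma=0$. At $s_1$ the agent can stay or move to an absorbing state $s_2$, which has one action. If only staying at $s_1$ has a random reward, with two values, then $(\rho,m)=(1,1)$. If only the reward at $s_2$ is random, then $(\rho,m)=(0,0)$.*

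## 3 Asymptotic Equipartition Property

**Definition 3.1 (Typical set)** *The typical set $\mathcal C^n_{\lambda_n}$ consists of the empirical sequences with $L_n\le n\lambda_n$.*

For $\sigma=1$ and a fixed policy, this is the $\mathbf\Gamma$-typical set of (Iwata et al., 2006), without the cyclic convention. Our first theorem replaces (1).

**Theorem 3.1 (Probability of the typical set)** *For every finite MDP there is a constant $C$ such that, for every agent, $n\ge16$, and $x\ge0$,*
$$\Pr\left(L_n>b(n)+x\right)\le C(1+x)^{3\Delta}\exp(-x).\tag{4}$$

Neither coefficient in $b(n)$ can be lowered, and the exponential rate in $x$ cannot be raised.

**Theorem 3.2 (Converse)** *If $\rho\ge1$, there is $c>0$ such that, for every $x\ge0$,*
$$\liminf_{n\to\infty}\ \sup_{\text{agents}}\Pr\left(L_n>b(n)+x\right)\ge c\exp(-x).\tag{5}$$
*If the MDP is also communicating, the left side tends to one as $x\to-\infty$.*

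**Theorem 3.3 (Exact radius)** *Let $\rho\ge1$. Then $\inf_{\text{agents}}\Pr(\mathcal C^n_{\lambda_n})\to1$ if and only if*
$$n\lambda_n-b(n)\to\infty.\tag{6}$$
*If the MDP is also communicating, two more statements hold.*

1. *If (6) fails, there is a single agent, independent of $n$, with $\liminf_n\Pr(\mathcal C^n_{\lambda_n})<1$.*
2. *If $n\lambda_n-b(n)\to-\infty$, then $\inf_{\text{agents}}\Pr(\mathcal C^n_{\lambda_n})\to0$.*

These three theorems are proved in Appendix B.7. When $\rho=0$ we have $b(n)=0$, and (4) shows that $n\lambda_n\to\infty$ suffices. The next theorem, proved in Appendix B.8, evaluates the coefficients in the most common cases.

**Theorem 3.4 (Coefficients of a communicating MDP)** *Let the MDP be communicating. Suppose that $\sigma=1$, or that $d_e\ge1$ for all $e$. Then every recurrent class satisfies*
$$\rho_{\mathcal R}=E-I,\qquad m_{\mathcal R}=\sigma(E-I)+\sum_{e\notin\mathcal R}d_e .$$
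*Thus $\rho=E-I$ and $m=\max_{\mathcal R}m_{\mathcal R}$.*

For instance, let $\sigma=1$, let each state have $J\ge2$ actions, and let all entries of $\mathbf\Gamma^{\mathrm T}$ be positive. Then $d_e=IK-1$ and every recurrent class has $I$ pairs. The term $(IJ+I^2JK)\log(n+1)$ in (1) is therefore replaced by
$$b(n)=I(J-1)\left\{\log\log n+\frac{IK}{2}\log\log\log n\right\}.$$

**Remark 3.1** *The other two parts of the AEP in (Iwata et al., 2006), on equi-probability and cardinality, place no lower bound on $\lambda_n$. They cannot hold with a single entropy rate for all agents, since an agent may let its first reward choose between two policies of different entropy. For a deterministic agent, however, every empirical sequence $\boldsymbol x$ satisfies*
$$\Pr(\boldsymbol x)=q_{s(1)}\exp\{-n\mathrm H(\mathbf\Phi^{\mathrm T}|\boldsymbol F_{\mathcal{SA}})-L_n\}.$$
*By (4), the empirical entropy then determines $\Pr(\boldsymbol x)$ within a factor $(\log n)^{\rho+o(1)}$, with probability tending to one.*

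## 4 The Role of Return Maximization

In a communicating MDP, the maximal average reward is attained on a recurrent class $\mathcal R$ (Puterman, 1994, Chapters 8 and 9). Let
$$O_n=\sum_{e\notin\mathcal R}n_e$$
be the number of steps spent outside it. An agent with $O_n=o(n)$ attains this average reward, and the size of $O_n$ measures how fast it does so. This speed determines the radius. The following theorem holds for any recurrent class, optimal or not.

**Theorem 4.1 (Radius and speed of return maximization)** *Let the MDP be communicating and $\rho_{\mathcal R}\ge1$. Let $M_n\to\infty$ and $M_n=o(n)$. The following are equivalent.*

1. *Every sequence of agents with $\Pr(O_n\le M_n)\to1$ satisfies $\Pr(\mathcal C^n_{\lambda_n})\to1$.*
2. *$n\lambda_n-b_{\mathcal R}(M_n)\to\infty$.*

The proof is in Appendix B.7.

**Example 4.1 (Polynomial and logarithmic exploration)** *Let $\sigma=1$, with $J\ge2$ actions in each state. If $M_n=n^\alpha$ with $0<\alpha<1$, then $b_{\mathcal R}(M_n)=b_{\mathcal R}(n)+O(1)$. So the full term $I(J-1)\log\log n$ is needed even among return-maximizing agents. If instead $\mathrm E[O_n]=O(\log n)$, the order studied in (Burnetas & Katehakis, 1997), Markov's inequality allows $M_n=\log^2n$. Then $n\lambda_n=(1+\epsilon)I(J-1)\log\log\log n$ suffices for every $\epsilon>0$.*

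## 5 Conclusions

We have found the radius at which the typical set has probability nearly one for all agents in a finite MDP. It is governed by the admissible chains of balanced sets. In a communicating MDP it shrinks in a precise way as return maximization becomes faster. The constant $C$ in (4) has not been optimized, and the results concern a fixed horizon.

## A Related Theorems

Write $p(s'|e)$ for the probability that $e$ leads to $s'$. A *flow* is a nonnegative vector $w\in\mathbb R^{\mathcal E}$ satisfying
$$\sum_e w_e\,p(s|e)=\sum_a w_{(s,a)}\qquad(s\in\mathcal S).\tag{7}$$
Parts (a) and (c) of the first lemma are standard.

**Lemma A.1 (Structure of balanced sets)**

*(a) The balanced sets are exactly the supports of flows.*

*(b) Let $\mathcal F'\subsetneq\mathcal F$ be balanced, with no balanced set strictly between them. Then $\mathcal F\setminus\mathcal F'$ lies in one component of $\mathcal F$, and $\mathcal F$ has exactly one pair at each state of $S(\mathcal F)\setminus S(\mathcal F')$.*

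*(c) There is a function $\varphi$ on $\mathcal S$ with $\sum_{s'}p(s'|e)\varphi(s')-\varphi(s)\ge\mathbf 1\{e\notin\mathcal E^\circ\}$ for all $e=(s,a)$.*

Let $\mathcal Z$ be the strong component of $G(\mathcal E)$ containing $s(n)$. Let $\tau_{\mathcal Z}$ be the time of the first visit to $\mathcal Z$, and put $n'=n-\tau_{\mathcal Z}+1$. A strong component cannot be re-entered, so $n'$ is the number of steps spent in $\mathcal Z$. For $u\ge1$, call a sequence *$u$-regular* if

- (R1) $\sum_{e\notin\mathcal E^\circ}(n_e+\bar n_e)\le u$;
- (R2) $\bar n_e\ge\exp(-u)$ whenever $n_e\ge1$;
- (R3) $|n_{ey}-p_{ey}n_e|\le\sqrt{un'}$ for all pairs $e$ at states of $\mathcal Z$ and all $y$.

Ties between counts are always broken by a fixed order.

**Lemma A.2 (Regular sequences)** *For every agent, the sequence fails to be $u$-regular with probability at most $C\exp(-cu)$. There are also constants $c_0>0$ and $A\ge1$ with the following property. If a $u$-regular sequence has $n'\ge Au$, then there is a recurrent class with states in $\mathcal Z$ in which every pair $e$ is the most used pair at its state and satisfies*
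$$n_e\ge c_0n',\qquad\left|\frac{n_{ey}}{p_{ey}n_e}-1\right|\le\frac12\sqrt{\frac{Au}{n'}}\quad(y\in\mathcal Y_e).\tag{8}$$

The next lemma shows that the orders of magnitude of the counts form a chain of balanced sets.

**Lemma A.3 (Levels of the counts)** *There is a constant $G_0$ such that, whenever $v\ge1$ and $L_n\le2v$, there are balanced sets $\emptyset=\mathcal H_0\subsetneq\dots\subsetneq\mathcal H_l$, with $l\ge0$, having these properties.*

1. *Each pair in $\mathcal H_j$ has a larger count than each pair outside $\mathcal H_j$.*
2. *If $e\in\mathcal H_l$, then $n_e>2v$ and $n_{ey}\ge\nu n_e/2$ for all $y\in\mathcal Y_e$.*
3. *The counts in each $\mathcal H_j\setminus\mathcal H_{j-1}$ are within a factor $G_0$ of each other, and the counts outside $\mathcal H_l$ are at most $G_0v$.*

We call each term $h(k_i,\mu_i)$ of (2) a *cell* $i$, and say that it is *attached* to its pair $e$. Policy cells are present only if $\sigma=1$. The outcome cells of one pair form a *row*, and so do the policy cells of one state. In every row, $\sum_ik_i=\sum_i\mu_i$. Put
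$$z_i=\log(k_i/\mu_i)\ \text{ if }k_i\ge1,\qquad z_i=-\log\max(1,\mu_i)\ \text{ if }k_i=0.$$
Once a *reference* cell is chosen in each row, the other $\Delta$ cells are called *free*. We write $i^*$ for the reference cell in the row of $i$.

**Lemma A.4 (Mixture bound)** *(a) For every cell and every $v\ge1$,*
$$h(k_i,\mu_i)\le v\ \Longrightarrow\ |z_i|\le6\max\left\{\sqrt{\frac v{1+k_i}},\ \frac v{1+k_i}\right\}.\tag{9}$$
*If either $k_i=0$ or $\mu_i\ge\exp(-v)$, then also*
$$|k_i-\mu_i|\le v\ \Longrightarrow\ |z_i|\le2v.\tag{10}$$

*(b) Fix the reference cells and a strong component $\mathcal Z$. For each free cell let $R_i>0$ and $W_i\ge1$ be constants, except that at states of $\mathcal Z$ they may be functions of $\min(\tau_{\mathcal Z},n)$. Suppose that $\prod_i(1+R_i\sqrt{W_i})\le Q$ for a constant $Q$. Then, for every agent,*
$$\Pr\left(L_n>v;\ |z_i-z_{i^*}|\le R_i\text{ and }1+k_i\le W_i\text{ for all free }i\right)\le CQ\exp(-v).$$

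We call $1+R_i\sqrt{W_i}$ the *cost* of the cell $i$.

We shall use the multivariate Darling–Erdős theorem, which is due to Horváth; see (Dierickx & Einmahl, 2018, Eq. (2.1) and Theorem 2.1). The form below follows from that statement by squaring.

**Theorem A.1 (Darling–Erdős)** *Let $S_k$ be the partial sums of i.i.d. vectors in $\mathbb R^d$ with mean zero, identity covariance, and finite third moment. Let $\gamma_d=1/\Gamma(d/2)$, where $\Gamma$ is Euler's function. For every real $\alpha$, as $T\to\infty$,*
$$\Pr\left(\max_{k\le T}\frac{|S_k|^2}{2k}\le\mathrm{LL}\,T+\frac d2\,\mathrm{LLL}\,T+\alpha\right)\to\exp\{-\gamma_d\exp(-\alpha)\}.$$

The main results follow from the next two theorems. In both, $O_n$ counts the steps outside the recurrent class $\mathcal R$.

**Theorem A.2 (Upper bounds)** *Inequality (4) holds. If the MDP is communicating and $16\le M<c_0n$, then for every recurrent class $\mathcal R$, every agent, and $x\ge0$,*
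$$\Pr\left(L_n>b_{\mathcal R}(M)+x,\ O_n\le M\right)\le C(1+x)^{3\Delta}\exp(-x).\tag{11}$$

**Theorem A.3 (Lower bounds)** *Let $\rho_{\mathcal R}\ge1$. There is a positive function $P$, with $P(x)\ge c\exp(-x)$ for $x\ge0$, having the following property. If $M_n\to\infty$ and $M_n\le n$, then for every real $x$ there are agents, one for each $n$, with*
$$\liminf_{n\to\infty}\Pr\left(L_n>b_{\mathcal R}(M_n)+x\right)\ge P(x).\tag{12}$$
*If the MDP is communicating, then $P(x)\to1$ as $x\to-\infty$, and the agents satisfy $\Pr(O_n\le M_n)\to1$. In that case (12) also holds conditionally when the agents take over after any fixed finite history.*

## B Proofs

### B.1 Proof of Lemma A.1

(a) For a flow $w$, the arc weights $\sum_aw_{(s,a)}p(s'|s,a)$ form a circulation. Every arc of positive weight therefore lies on a cycle of such arcs.

Conversely, let $\mathcal F$ be balanced. Take any stationary policy on $S(\mathcal F)$ that gives positive probability exactly to the pairs of $\mathcal F$. It is irreducible on each component. The sum of its stationary distributions on the pairs of the components is a flow with support $\mathcal F$.

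(b) Put $\mathcal B=\mathcal F\setminus\mathcal F'$. If $\mathcal B$ met two components of $\mathcal F$, adding one of them to $\mathcal F'$ would give an intermediate balanced set.

Suppose that $\mathcal F$ has two pairs $e_1,e_2$ at a state outside $S(\mathcal F')$. By varying the policy in (a), we get flows $w,w'$ with support $\mathcal F$ and $w_{e_1}/w'_{e_1}\ne w_{e_2}/w'_{e_2}$. Let $w''$ be a flow with support $\mathcal F'$, and put $\gamma=\min_{e\in\mathcal B}w_e/w'_e$. For large $N$, the vector $w-\gamma w'+Nw''$ is a flow. Its support contains $\mathcal F'$ and at least one of $e_1,e_2$, but misses a pair of $\mathcal B$. This is a contradiction.

(c) By (a), no flow has positive mass on the transient pairs. Farkas' lemma applied to (7) gives $\varphi$. ∎

### B.2 Proof of Lemma A.2

Let $B=1+\max\varphi-\min\varphi$. By Lemma A.1(c), the expected number of future transient steps, given any history, is at most $B$. Viewed as a process in time, the sum in (R1) has jumps at most $2$ and expected future increase at most $2B$. Markov's inequality at successive stopping times shows that it exceeds $j(4B+2)$ with probability at most $2^{-j}$.

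For (R2), the running value $\bar n_e(t)$ is known before $a(t)$ is drawn. So the expected number of uses of $e$ at times with $\bar n_e(t)<\exp(-u)$ equals the expected total increment of $\bar n_e$ at those times. This is at most $\exp(-u)$.

For (R3), fix a strong component and condition on the history at its first visit. Each difference is then a martingale with $n'$ increments bounded by one. Azuma's inequality gives the bound $2\exp(-u/2)$. A union bound completes the first assertion.

Put $\gamma=\nu/(4E)$, $c_0=\gamma^I/E$, and $A=4/(\nu c_0)^2$. Let $f$ select the most used pair at each state. Some pair selected by $f$ in $\mathcal Z$ has count at least $n'/E$.

Suppose that a pair $e$ at a state of $\mathcal Z$ has $n_e\ge c_0n'$. Then (R3) gives the second inequality in (8), so $n_{ey}\ge\nu n_e/2\ge2$. Each successor of $e$ is thus reached from $e$ by time $n$ at least $\nu n_e/2-1\ge\nu n_e/4$ times. It lies in $\mathcal Z$, and its most used pair has count at least $\gamma n_e$.

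Iterating at most $I-1$ times, we see that all pairs reachable under $f$ from the first pair satisfy (8). They include a recurrent class. ∎

### B.3 Proof of Lemma A.3

Sort the counts as $n_{(1)}\ge\dots\ge n_{(E)}$, and put $n_{(E+1)}=0$ and $g=14E/\nu$. Call $j$ a *cut* if
$$n_{(j)}>g\,(v+n_{(j+1)}).$$
The sets $\mathcal H_1,\dots,\mathcal H_l$ are the initial segments that end at cuts. Property 1 is clear. At any other index, $n_{(j)}\le2g\max(v,n_{(j+1)})$. Since the counts in $\mathcal H_l$ exceed $gv$, property 3 holds with $G_0=(2g)^E$.

If $e\in\mathcal H_l$, then $\mu=p_{ey}n_e>14v$. The inequality $n_{ey}<\mu/2$ would give
$$L_n\ge h(\mu/2,\mu)=\mu(1-\log2)/2>2v.$$
This proves property 2.

Let $\mathcal H$ end at the cut $j$. Suppose that an arc $s\to s'$ of $G(\mathcal H)$ lies on no cycle. The set of states reachable from $s'$ in $G(\mathcal H)$, including $s'$, then excludes $s$. The sequence enters this set at least $\nu n_{(j)}/2$ times, and can leave it only by pairs outside $\mathcal H$. Hence $\nu n_{(j)}/2\le1+En_{(j+1)}$, which contradicts the definition of a cut. ∎

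### B.4 Proof of Lemma A.4

(a) If $k\ge1$, then
$$h(k,\mu)=k\{z-1+\exp(-z)\}\ge k\min(z^2,|z|)/3,$$
which gives (9). Under the hypotheses of (10), $k/\mu\le1+v\exp(v)\le\exp(2v)$ and $\mu/k\le1+v$. If $k=0$, both claims follow from $|z|\le\mu=h(0,\mu)$.

(b) Each step uses one outcome row and, if $\sigma=1$, one policy row before it. At each use, a cell $i$ of the row is drawn with some conditional probability $P_i$. For a vector $\theta$ indexed by cells, let $U(\theta)$ be the product over all uses of
$$\frac{\exp(\theta_{\text{cell drawn}})}{\sum_iP_i\exp(\theta_i)}.$$
Adding a constant to $\theta$ on one row leaves $U$ unchanged. From $\log a\le a-1$,
$$\log U(\theta)\ge\sum_i\left\{k_i\theta_i-\mu_i(\exp(\theta_i)-1)\right\}.$$
Take $\theta_i=z_i+\zeta_i$ with $|\zeta_i|\le(1+k_i)^{-1/2}$. If $k_i\ge1$, the summand is
$$h(k_i,\mu_i)-k_i\{\exp(\zeta_i)-1-\zeta_i\}\ge h(k_i,\mu_i)-1.$$
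If $k_i=0$, it is $\mu_i-\min(\mu_i,1)\exp(\zeta_i)\ge h(0,\mu_i)-3$. Therefore
$$U(z+\zeta)\ge c\exp(L_n).\tag{13}$$

Now let $\omega$ be uniform on $[-1,1]^\Delta$. Set $\theta_i=(R_i+W_i^{-1/2})\omega_i$ on free cells and $\theta_i=0$ on reference cells. For fixed $\omega$, the parameters of each row are known when it is first used. Every factor of $U$ thus has conditional mean one, and $\mathrm E[U(\theta)]=1$.

On the event in the lemma, a fraction at least $1/Q$ of the vectors $\omega$ satisfy
$$|\theta_i-(z_i-z_{i^*})|\le W_i^{-1/2}\quad\text{for all free }i.$$
For these vectors, (13) applies after $z_{i^*}$ is added to each row. So the average of $U$ over $\omega$ is at least $c\exp(v)/Q$ on the event. Markov's inequality finishes the proof. ∎

### B.5 Proof of Theorem A.2

We prove (4) and (11) together. For (4), put $M=n$. For (11), restrict attention to sequences with $O_n\le M$, and read $\rho,m,b$ as $\rho_{\mathcal R},m_{\mathcal R},b_{\mathcal R}$.

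We may assume $x\ge1$. Take $u=C_1(1+x)$, with $C_1$ so large that $u\ge\max\{1,\log(1/\nu)\}$ and the irregular sequences have probability at most $C\exp(-x)$.

Fix $v\ge1$ and consider a $u$-regular sequence with $v<L_n\le v+1$. In each row, take a cell of largest count as the reference. We assign bounds $R_i,W_i$ to all free cells.

Call a row *small* if $\sum(k_i+\mu_i)\le2Au$ after at most one cell is omitted. Since the two row sums agree, every cell of a small row has $|k_i-\mu_i|\le2Au$. Every free cell has $k_i\le2Au$, because either it or its reference is not omitted. By (R2) and the choice of $u$, (10) applies with $2Au$ in place of $v$. So each free cell of a small row costs at most $Cu^{3/2}$.

*Step 1: a recurrent class.* If $n'\ge Au$, take $\mathcal R$ from Lemma A.2. Its policy cells are references. By (8), its free outcome cells allow $R_i=2\sqrt{Au/n'}$ and $W_i=2n'$. These are functions of $\tau_{\mathcal Z}$, and each cost is at most $C\sqrt u$.

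If $n'<Au$, take any recurrent class $\mathcal R$ reachable from $s(n)$. Each of its states lies in $\mathcal Z$ or is unvisited up to time $n$, so all rows at these states are small.

In the setting of (11), $\mathcal R$ can be taken to be the prescribed class. In the second case we simply choose it. In the first case $n'=n$, and every pair found has count at least $c_0n>M$. The class found is then contained in the prescribed one, and hence equals it.

*Step 2: the levels.* Take $\mathcal H_0,\dots,\mathcal H_l$ from Lemma A.3. Let $\mathcal H_{l+1}\supseteq\mathcal H_l$ be the union of the components of $\mathcal E^\circ$ having a state visited by time $n$. Put
$$\mathcal F_j=\mathcal R\cup\mathcal H_j\qquad(0\le j\le l+1).$$
These sets are balanced. The observed states form a walk that meets every component of $\mathcal H_{l+1}$ and can be continued to $\mathcal R$. Since components are strongly connected, condition 2 of Definition 2.1 holds. Deleting the sets at which $\delta$ does not increase therefore leaves an admissible chain.

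For $1\le j\le l$, at most $\delta(\mathcal F_j)-\delta(\mathcal F_{j-1})$ free cells are attached to $\mathcal F_j\setminus\mathcal F_{j-1}$. Indeed, each new pair has $d_e$ free outcome cells and $\sigma$ policy cells. At each state of $S(\mathcal F_j)\setminus S(\mathcal F_{j-1})$, the most used pair is among the new pairs by property 1, and its policy cell is not free.

If $\delta$ increases at $j$, let $N_j$ be the largest power of two not exceeding the least count in $\mathcal F_j\setminus\mathcal F_{j-1}$. Then $v\le N_j\le M$. Each free cell attached to this set has
$$\nu N_j/2\le k_i\le2G_0N_j,$$
and its reference has at least the same count. By (9), we can take $R_i=C\sqrt{v/N_j}$ and $W_i=CN_j$. The cost is at most $C\sqrt v$, and $N_j$ has at most $C\log M$ possible values.

*Step 3: the other cells.* Consider the free cells attached to pairs outside $\mathcal F_l$.

If $\delta(\mathcal F_{l+1})>\delta(\mathcal F_l)$, we use only $k_i\le G_0v$ and (9). Each cost is at most $Cv^{3/2}$.

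If $\delta(\mathcal F_{l+1})=\delta(\mathcal F_l)$, we claim that each cost is at most $Cu^{3/2}$. In this case every pair of $\mathcal F_{l+1}\setminus\mathcal F_l$ has $d_e=0$. If $\sigma=1$, such a pair is also the only pair of $\mathcal F_{l+1}$ at its state. Rows at unvisited states are small. At a visited state, all non-transient pairs belong to $\mathcal F_{l+1}$, and there are three possibilities.

- The cell is an outcome cell. Then $d_e\ge1$, so its pair is transient, and its row is small by (R1).
- The cell is a policy cell at a state outside $S(\mathcal H_l)$. Since $\mathcal R$ has at most one pair per state, this state has at most one non-transient pair. The row is again small.
- The cell is a policy cell at a state of $S(\mathcal H_l)$. Then its pair is transient, so $k_i\le u$ and $|z_i|\le2u$ by (10). Its reference is attached to $\mathcal H_l$, so $|z_{i^*}|\le6$ by (9).

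This proves the claim.

*Step 4: summation.* Call the following data a *pattern*: the component $\mathcal Z$, the case in Step 1, the class $\mathcal R$, the references, and the sets $\mathcal H_j$. There are at most $C$ patterns. Given a pattern and the scales $N_j$, the bounds above are of the kind allowed in Lemma A.4(b).

Let $r$ be the number of $j\in\{1,\dots,l\}$ at which $\delta$ increases, and put $\kappa=3\Delta/2$. There are at most $C(\log M)^r$ choices of scales, and $r\le\rho$. The product of the costs is always at most $Cu^\kappa v^\kappa$.

If $r=\rho$, maximality forces $\delta(\mathcal F_{l+1})=\delta(\mathcal F_l)$ and $\delta(\mathcal F_l)-\delta(\mathcal R)\le m$. The product is then at most $Cu^\kappa v^{m/2}$. Hence
$$\Pr(u\text{-regular},\ v<L_n\le v+1)\le Cu^\kappa\exp(-v)\left\{(\log M)^\rho v^{m/2}+(\log M)^{\rho-1}v^\kappa\right\}.$$

Take $v=b(M)+x+j$ for $j=0,1,\dots$. We have
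$$v\le C(1+x+j)\,\mathrm{LL}\,M,\qquad\exp\{b(M)\}=(\log M)^\rho(\mathrm{LL}\,M)^{m/2},$$
and $(\mathrm{LL}\,M)^\kappa\le C\log M$. The probability above is thus at most $Cu^\kappa(1+x+j)^\kappa\exp(-x-j)$. Summing over $j$ and adding the irregular sequences proves both inequalities. ∎

### B.6 Proof of Theorem A.3

Write $M=M_n$ and $\rho=\rho_{\mathcal R}$. Take an admissible chain attaining $(\rho_{\mathcal R},m_{\mathcal R})$, and insert balanced sets until no more can be inserted. By maximality, $\delta$ increases at exactly $\rho$ steps of the refined chain. Denote these steps, in increasing order, by $\mathcal F_j'\subset\mathcal F_j$, and put
$$\mathcal B_j=\mathcal F_j\setminus\mathcal F'_j,\qquad m_j=\delta(\mathcal F_j)-\delta(\mathcal F'_j)\ge1 .$$
Then $\sum_jm_j=m_{\mathcal R}$. By Lemma A.1(b), $\mathcal B_j$ lies in one component $\mathcal D_j$ of $\mathcal F_j$. Fix a base state in $S(\mathcal D_j)$.

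Call $e\in\mathcal B_j$ *gated* if $\sigma=1$ and its state belongs to $S(\mathcal F'_j)$. The same lemma gives
$$m_j=\sum_{e\in\mathcal B_j}d_e+\#\{\text{gated pairs of }\mathcal B_j\}.\tag{14}$$

To *steer* to a state means to play, until arrival, a fixed pair having a successor closer to the target. If the target is reachable, steering succeeds within $I$ steps with probability at least $\nu^I$. Within a component of a balanced set, or in a communicating MDP, its duration has an exponential tail. If the target becomes unreachable, the agent acts arbitrarily.

Fix $\eta\in(0,1)$ and real numbers $\alpha_1,\dots,\alpha_\rho$. Put
$$\beta_j=\tfrac1{10}(\eta/10)^{j-1},\qquad T_j=\lfloor M^{\beta_j}\rfloor,\qquad\ell_j=\mathrm{LL}\,T_j+\tfrac{m_j}2\,\mathrm{LLL}\,T_j+\alpha_j.$$

*Step 1: the agent.* Phase $j$ consists of repeated *tours* from its base state. A tour steers within $\mathcal D_j$ to the state of each pair of $\mathcal B_j$ in turn and plays that pair. It then steers back to the base.

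Whenever a tour calls for a gated pair at a state $s$, including during steering, the agent plays it only with probability $\epsilon=1/T_j$. Otherwise it plays a fixed pair of $\mathcal F'_j$ at $s$, steers back to $s$ within $\mathcal F'_j$, and tries again. These detours use no pair of $\mathcal B_j$.

Let $\Psi_j(k)$ be the sum of the outcome cells of $\mathcal B_j$ and the policy cells of its gated pairs, computed from the first $k$ tours of this phase alone. The phase stops at the first $k>T_j^\eta$ with $\Psi_j(k)>\ell_j-1$. It is abandoned if this has not happened within $T_j$ tours or within $T_j^3$ steps.

The agent performs the phases in the order in which the walk of Definition 2.1 first visits their bases, steering within $\mathcal E$ to each base. Finally it steers to $S(\mathcal R)$ and stays in $\mathcal R$. We call these $\rho+1$ steering periods *journeys*.

*Step 2: one phase.* Fix $j$ and drop it from the notation. For the analysis, continue the tours indefinitely. They are i.i.d. and independent of the history before the phase. With the detours removed, their law does not depend on $M$ and their length has an exponential tail.

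Each use of a gated pair $e$ adds $\epsilon V$ to $\bar n_e$. The numbers of trials $V$ are independent geometric variables, independent of the tours with detours removed. On an enlarged space we can write
$$V=\left\lceil\frac{\xi}{-\log(1-\epsilon)}\right\rceil,$$
where the variables $\xi$ are standard exponential with the same independence. From $\epsilon\le-\log(1-\epsilon)\le\epsilon/(1-\epsilon)$,
$$|\epsilon V-\xi|\le\epsilon(1+\xi).\tag{15}$$

For $e\in\mathcal B$, let $n_e(k)$ and $n_{ey}(k)$ be the counts in $k$ tours, and put $w_e=\mathrm E[n_e(1)]\ge1$. For gated $e$, let $\Xi_e(k)$ be the sum of its variables $\xi$ in these tours. Let $S_k$ be the vector with coordinates
$$\frac{n_{ey}(k)-p_{ey}n_e(k)}{\sqrt{w_ep_{ey}}}\quad(e\in\mathcal B,\ y\in\mathcal Y_e),\qquad\frac{n_e(k)-\Xi_e(k)}{\sqrt{w_e}}\quad(e\text{ gated}).$$
It is a sum of $k$ i.i.d. vectors with all moments finite, and its law does not depend on $M$.

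Within a tour, each use of $e$ contributes a martingale difference. Its conditional covariance on the outcome coordinates of $e$ is
$$w_e^{-1}\left(\mathrm{Id}-\sqrt{p_e}\sqrt{p_e}^{\top}\right),\qquad\sqrt{p_e}=(\sqrt{p_{ey}})_{y\in\mathcal Y_e}.$$
The gated coordinate, if present, has conditional variance $1/w_e$ and is uncorrelated with these. By optional stopping, $S_1$ has mean zero and its covariance is an orthogonal projection. By (14), the rank is $m_j$. Theorem A.1 applies on the range of this projection.

We have $\mathrm{LL}\,T^\eta=\mathrm{LL}\,T+\log\eta$ and $\mathrm{LLL}\,T^\eta=\mathrm{LLL}\,T+o(1)$. Subtracting the probability of exceeding $\ell_j$ by time $T^\eta$ from that of exceeding it by time $T$ gives
$$\liminf_{M\to\infty}\Pr\left(\max_{T^\eta<k\le T}\frac{|S_k|^2}{2k}>\ell_j\right)\ge P_j,\tag{16}$$
where
$$P_j=\exp\{-\eta\gamma_{m_j}\exp(-\alpha_j)\}-\exp\{-\gamma_{m_j}\exp(-\alpha_j)\}.$$

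By the law of the iterated logarithm, with probability tending to one all $n_{ey}(k)$ and $\Xi_e(k)$ are within $k^{3/5}$ of their means for every $k>T^\eta$. On this event, (15) shows that the contribution of $k\le T$ tours to $\bar n_e$ is $\Xi_e(k)+O(1)$ for gated $e$.

For $|a-\mu|\le\mu/2$, Taylor's formula gives
$$h(a,\mu)=\frac{(a-\mu)^2}{2\mu}+O\left(\frac{|a-\mu|^3}{\mu^2}\right).$$
In each cell of $\Psi_j(k)$ we have $a-\mu=O(k^{3/5})$, and $\mu$ is within $O(k^{3/5})$ of $kw_ep_{ey}$ or $kw_e$. Hence, uniformly for $T^\eta<k\le T$,
$$\Psi_j(k)=\frac{|S_k|^2}{2k}+O(k^{-1/15}).\tag{17}$$
The same estimate holds if the counts and the quantities $\bar n_e$ in $\Psi_j(k)$ are changed by $O(k^{1/3})$, since the resulting error is $O(k^{3/5+1/3-1})$.

Finally, $T$ tours take $O(T^2)$ steps in expectation, so they exceed $T^3$ steps with probability $o(1)$. Call the phase *successful* if the event in (16), the bounds of size $k^{3/5}$, and this time bound all hold. Given the past, its probability is at least $P_j-o(1)$. For large $M$, (17) shows that a successful phase stops with $\Psi_j>\ell_j-1$.

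*Step 3: combining the phases.* Fix $H$. Suppose that all phases succeed and every journey takes at most $H$ steps. Together they take at most $\rho M^{3/10}+(\rho+1)H\le M\le n$ steps for large $M$.

Phases $j'<j$ and the final stay in $\mathcal R$ give no probability to pairs of $\mathcal B_j$. The journeys and the phases $j'>j$, whenever they occur, take $O(M^{3\eta\beta_j/10})$ steps in total. This is $O(k^{1/3})$ for $k>T_j^\eta$. By the stability of (17), the cells of $\Psi_j$, computed from the whole sequence, sum to more than $\ell_j-2$.

The sets $\mathcal B_j$ are disjoint and all cells are nonnegative. Therefore
$$L_n>\sum_j(\ell_j-2)=b_{\mathcal R}(M)+\sum_j(\alpha_j+\log\beta_j-2)+o(1).\tag{18}$$

With $H=I$, the event just considered has probability at least
$$\Big(\min_sq_s\Big)\,\nu^{I\rho}\prod_jP_j-o(1).$$
For $x\ge0$, choose $\eta=1/2$, $\alpha_2=\dots=\alpha_\rho=0$, and $\alpha_1=x+1+\sum_j(2-\log\beta_j)$. Then $P_1\ge c\exp(-x)$, and the other $P_j$ are positive constants. This proves (12) for $x\ge0$, and the case $x=0$ covers negative $x$.

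*Step 4: communicating MDPs.* Here all journeys have exponential tails from every starting state. Letting $H\to\infty$ after $n\to\infty$ shows that (18) holds with limiting probability at least $\prod_jP_j$. We can make this product arbitrarily close to one by first taking all $\alpha_j$ sufficiently negative and then $\eta$ sufficiently small. Thus we may take $P(x)\to1$ as $x\to-\infty$.

Whether or not the phases succeed, $O_n$ is at most $\rho M^{3/10}$ plus the duration of the journeys. Hence $\Pr(O_n\le M)\to1$. A fixed initial history changes the counts and the quantities $\bar n_e$ by $O(1)$, which (17) allows. ∎

### B.7 Proofs of Theorems 3.1–3.3 and 4.1

Theorem 3.1 is part of Theorem A.2. Theorem 3.2 is Theorem A.3 with $M_n=n$ and a class $\mathcal R$ attaining $(\rho,m)$.

In Theorem 3.3, sufficiency of (6) follows from (4). If (6) fails, then $n\lambda_n\le b(n)+x$ for some $x\ge0$ and infinitely many $n$, and (5) gives necessity. Statement 2 follows from the last assertion of Theorem 3.2.

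For statement 1, we build the agent in stages. Suppose that it is defined up to some time. There are finitely many histories up to that time. By Theorem A.3, we can choose a later $n$ with $n\lambda_n\le b(n)+x$, and continue from every history so that $\Pr(L_n>n\lambda_n)\ge P(x)/2$. Repeating this defines one agent with the required property.

In Theorem 4.1, statement 2 implies statement 1 by (11), since $16\le M_n<c_0n$ for large $n$. If statement 2 fails, then $n\lambda_n\le b_{\mathcal R}(M_n)+x$ for some $x$ along a subsequence. The agents of Theorem A.3 then violate statement 1. ∎

### B.8 Proof of Theorem 3.4

Let $V(\mathcal F)$ be the space of real solutions of (7) supported in $\mathcal F$. A vector $\varphi$ in the left kernel of (7) satisfies $\varphi(s)=\sum_{s'}p(s'|e)\varphi(s')$ for all $e=(s,a)$. It is constant by the maximum principle and communication. Hence $\dim V(\mathcal E)=E-I+1$.

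By Lemma A.1(a), $\dim V(\mathcal R)\ge1$, and the dimension increases strictly along a chain of distinct balanced sets. So an admissible chain from $\mathcal R$ has at most $E-I$ steps. Its total increase in $\delta$ is at most $\delta(\mathcal E)-\delta(\mathcal R)$.

We attain both bounds by an ear decomposition. Let $f$ be a deterministic policy that follows $\mathcal R$ on $S(\mathcal R)$ and steers to $S(\mathcal R)$ elsewhere. Start from $\mathcal F_0=\mathcal R$.

If $\mathcal F_j\ne\mathcal E$, communication provides a pair $e\notin\mathcal F_j$ at a state of $S(\mathcal F_j)$. Form $\mathcal F_{j+1}$ by adding $e$ and the pairs of $f$ at all states reachable under $f$ from the successors of $e$, including the successors themselves. By induction, each $\mathcal F_j$ has a strongly connected graph and contains the pair of $f$ at each of its states.

Each step thus adds exactly one of the $E-I$ pairs not selected by $f$, and increases $\delta$ by at least $\sigma+d_e\ge1$. The chain reaches $\mathcal E$ after $E-I$ steps and is admissible. Finally,
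$$\delta(\mathcal E)-\delta(\mathcal R)=\sigma(E-I)+\sum_{e\notin\mathcal R}d_e .\qquad∎$$
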